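# Counting Early Stopping Points using Neural Tangent Kernel Theory and Exponential Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early stopping is often justified by picturing the population loss as a U-shaped function of training time, with a single valley in which to stop. We determine how many valleys there can be when the neural tangent kernel is constant during training and has $p$ distinct positive eigenvalues $\lambda_1>\dots>\lambda_p$. The maximum is exactly $\lfloor p(p+3)/4\rfloor$. For the learning rate $\beta/\lambda_1$, it is attained as soon as $\lambda_1/\lambda_p$ may exceed $1+\sqrt{1-\beta}$. Under any fixed bound below this threshold, there are only $O(p)$ valleys. A sharp inequality shows that, for every spectrum, only $O(p)$ valleys can be deep. The quadratic lower bound also holds for nonlinear $\tanh$ networks of any width trained on i.i.d. samples.

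## I. Introduction

Martin Xavier, Chamoin, Jerray and Fribourg [1] use the eigenvalues of the neural tangent kernel (NTK) to choose a stopping time for gradient descent (GD). Their networks are underparameterized, so the NTK matrix has few positive eigenvalues. Their motivation is that the population loss $L_{\mathcal D}$ should first fall and then rise. With a constant kernel and one positive eigenvalue, the loss can indeed turn only once. We ask how fast this picture degrades as eigenvalues are added, and what feature of the spectrum is responsible.

More precisely, let $T(p,\kappa)$ be the largest number of times that $L_{\mathcal D}$ can change direction, for a constant kernel with $p$ distinct positive eigenvalues and $\lambda_1/\lambda_p\le\kappa$. The learning rate is $\beta/\lambda_1$ with $\beta\in(0,1)$, as in [1]. We prove (Theorems 1 and 2):

$$
T(p,\kappa)=
\begin{cases}
\dfrac{p(p+3)}{2}-1 & \text{if } \kappa>1+\sqrt{1-\beta},\\[2mm]
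\Theta(p) & \text{if } 1<\kappa<1+\sqrt{1-\beta},
\end{cases}
$$

where the constants in the second line depend only on $\beta$ and $\kappa$. At the threshold, the fastest mode of the training error decays exactly twice as fast as the slowest. We also bound the total depth of the valleys (Theorem 3), and transfer the lower bound to nonlinear networks (Theorem 4). Example 1 shows the mechanism with three eigenvalues.

### Comparison with related work

The test loss is known not to be always U-shaped in time, a phenomenon called epoch-wise double descent [2]. Heckel and Yilmaz [3] explain it by approximating the risk with a sum of U-shaped curves, one per feature. Related models appear in [4], [5], [6], and exact high-dimensional learning curves in [7]. The usual mechanism is that different features are learned on different time scales. A sum of $p$ curves of the kind used in [3] has at most $p$ valleys (Remark 1). We show that interactions between modes raise this number to about $p^2/4$, with all time scales within a factor of about two. We know of no earlier superlinear lower bound, and of no earlier identification of the threshold.

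Chen, Min, Belkin and Karbasi [8] prescribe the rises and falls of the risk as a function of the *number of features*, using one feature per move. We prescribe them as a function of *time*, and about $\sqrt{2K}$ eigenvalues suffice for $K$ moves.

The upper bound $p(p+3)/2-1$ is an immediate consequence of the classical zero count for exponential sums. The issue is whether this count is attained by a loss, whose quadratic part must be positive semidefinite. Our construction uses midpoint relations of the kind found in Reznick's mediated sets [9]. Our linear bound borrows from Nazarov [10] the idea of factoring out nearby zeros and estimating a logarithmic derivative outside a small set. Wronskians are used in [11] to count the zeros of sums of products. Theorem 3 adapts the projection argument of Fáry and Milnor [12].

## II. Preliminaries

### Notation

We write $[p]=\{1,\dots,p\}$, $\boldsymbol 1=(1,\dots,1)^\top$, and $\boldsymbol e_i$ for the canonical basis vectors. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. A *real $p$-sum* is a function $s\mapsto\sum_{i=1}^p b_ie^{-\sigma_is}$ with real $b_i$ and $\sigma_i$. The $\sigma_i$ are its *rates*.

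### A. Gradient descent and population loss

We consider the network of [1],

$$
f(\boldsymbol W,\boldsymbol x)=\frac1\mu\sum_{r=1}^m a_r\,\zeta(\boldsymbol w_r^\top\boldsymbol x),
\tag{1}
$$

with fixed signs $a_r$ and a 1-Lipschitz activation $\zeta$. The data satisfy $\|\boldsymbol x\|\le1$ and $|y|\le m/\mu$. (In [1] the inputs have norm exactly 1.) Given a sample $S=\{(\boldsymbol x_i,y_i)\}_{i=1}^n$, GD is applied to $\frac12\|\boldsymbol v\|^2$, where $v_i=f(\boldsymbol W,\boldsymbol x_i)-y_i$. The population loss is $L_{\mathcal D}=\mathbb E_{\mathcal D}(f(\boldsymbol W,\boldsymbol x)-y)^2$.

Let $\boldsymbol\phi(\boldsymbol x)$ be the gradient of $f$ with respect to $\boldsymbol W$ at the initial weights $\boldsymbol W(t_0)$. The NTK matrix has entries $\boldsymbol H_{ij}=\boldsymbol\phi(\boldsymbol x_i)^\top\boldsymbol\phi(\boldsymbol x_j)$. Except in Theorem 4, the kernel is *frozen*: $f$ is replaced by its first-order expansion at $\boldsymbol W(t_0)$.

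Let $\lambda_1>\dots>\lambda_p$ be the distinct positive eigenvalues of $\boldsymbol H$, and $\pi_i$ the projections on their eigenspaces. Fix $\beta\in(0,1)$ and set

$$
\eta=\frac{\beta}{\lambda_1},\qquad t_k=t_0+k\eta,\qquad \nu_i=-\log(1-\eta\lambda_i),\qquad u_i(s)=e^{-\nu_is}.
$$

We write $\boldsymbol u=(u_1,\dots,u_p)^\top$. The training error after $k$ steps is $\boldsymbol v(t_k)=(\boldsymbol I-\eta\boldsymbol H)^k\boldsymbol v_0$.

**Proposition 1.** *There are $c_0,\dots,c_p\in L^2(\mathcal D)$ such that*

$$
L_{\mathcal D}(t_k)=\|c_0+F(k)\|^2,\qquad F(s)=\sum_{i=1}^p c_i\,u_i(s).
\tag{2}
$$

*Proof.* The vector $\boldsymbol h(\boldsymbol x)=(\boldsymbol\phi(\boldsymbol x)^\top\boldsymbol\phi(\boldsymbol x_j))_{j\in[n]}$ is orthogonal to $\ker\boldsymbol H$. After $k$ steps, the prediction at $\boldsymbol x$ has therefore changed by

$$
-\eta\sum_{j<k}\boldsymbol h(\boldsymbol x)^\top\boldsymbol v(t_j)=-\sum_{i=1}^p(1-u_i(k))\,c_i,\qquad c_i=\frac{\boldsymbol h(\boldsymbol x)^\top\pi_i(\boldsymbol v_0)}{\lambda_i}.
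$$

Take $c_0=f(\boldsymbol W(t_0),\boldsymbol x)-y-\sum_{i\ge1}c_i$. ∎

The loss is thus a convex quadratic function of $\boldsymbol u(k)$. Conversely, every strictly convex quadratic function occurs.

**Proposition 2.** *Prescribe the ratios $\lambda_i/\lambda_1$, and let $q(\boldsymbol u)=\boldsymbol u^\top\boldsymbol A\boldsymbol u+2\boldsymbol b^\top\boldsymbol u$ with $\boldsymbol A$ positive definite. For $\zeta=\tanh$, $\boldsymbol W(t_0)=0$ and inputs in $\mathbb R^p$, there are $S$ and $\mathcal D$ such that $\boldsymbol H$ has these eigenvalue ratios and $L_{\mathcal D}(t_k)$ is a constant plus a positive multiple of $q(\boldsymbol u(k))$.*

*Proof.* The frozen model is linear in $\boldsymbol x$, with kernel $(m/\mu^2)\,\boldsymbol x^\top\boldsymbol x'$. For $i\in[p]$ take

$$
\boldsymbol x_i=\sqrt{\lambda_i/\lambda_1}\;\boldsymbol e_i,\qquad y_i=\tau\,\boldsymbol 1^\top\boldsymbol x_i .
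\tag{3}
$$

The prediction after $k$ steps is $\tau(\boldsymbol 1-\boldsymbol u(k))^\top\boldsymbol x$. Under $\mathcal D$, draw $\boldsymbol x$ from an orthonormal eigenbasis of $\boldsymbol A$, with probabilities proportional to the eigenvalues, and set $y=\tau(\boldsymbol 1+\boldsymbol A^{-1}\boldsymbol b)^\top\boldsymbol x$. Then

$$
L_{\mathcal D}(t_k)=\frac{\tau^2}{\operatorname{tr}\boldsymbol A}\left(q(\boldsymbol u(k))+\boldsymbol b^\top\boldsymbol A^{-1}\boldsymbol b\right).
$$

The labels are admissible for small $\tau>0$. ∎

### B. Exponential sums and their zeros

We use four classical results.

**(E1)** [13, Part V]. A nonzero function $\sum_jP_j(s)e^{-\sigma_js}$, with real polynomials $P_j$ and distinct real $\sigma_j$, has at most $\sum_j(1+\deg P_j)-1$ real zeros, counted with multiplicity.

**(E2)** [13, Part III], [14]. A nonzero real $p$-sum with rates in $[0,1]$ has at most $p-1+R/\pi$ zeros, counted with multiplicity, in the strip $|\operatorname{Im}z|\le R$.

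**(E3)** Turán's first main theorem [15]. Let $\varphi(s)=\sum_{i=1}^pb_ie^{\sigma_is}$ with complex $b_i,\sigma_i$ and $\operatorname{Re}\sigma_i\ge0$. For $0\le s_1<s_2$,

$$
|\varphi(0)|\le\left(\frac{Cs_2}{s_2-s_1}\right)^p\max_{s_1\le s\le s_2}|\varphi(s)|.
$$

**(E4)** The nontangential maximal theorem [16, Ch. II]. Let $B$ belong to the Hardy space $H^2$ of the upper half-plane, and let $B^*(s)=\sup\{|B(s+z)|:\pi/3\le\arg z\le2\pi/3\}$. Then $\int_{\mathbb R}(B^*)^2\le C\int_{\mathbb R}|B|^2$.

### C. Sketch of the method

Expanding (2) gives a constant and

$$
N=p(p+3)/2
$$

exponentials, with rates $\nu_i$ and $\nu_i+\nu_j$. With free coefficients, interpolation would produce $N-1$ changes of direction. But the matrix $(\langle c_i,c_j\rangle)$ must be positive semidefinite.

If $\nu_1=2\nu_p$, the other rates can be chosen so that the curve $\boldsymbol u(s)$ satisfies $p-1$ quadratic identities. Adding large multiples of these identities restores positivity without changing the function of $s$. A perturbation of the rates then recovers the $p-1$ exponentials lost to coincidences.

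If $\nu_1<2\nu_p$, every term of $\|F\|^2$ decays faster than every term of $\langle c_0,F\rangle$. Cancellations can hide this gap, but we show that they do so only on a set of times of measure $O(p)$. Jensen's formula converts this measure into a number of zeros.

## III. Number of Turns of the Population Loss

**Definition 1.** Let $\Delta_k=L_{\mathcal D}(t_k)-L_{\mathcal D}(t_{k-1})$. A *turn* is a sign change in $(\Delta_k)_{k\ge1}$, zero terms being skipped. It is a *valley* if the change is from negative to positive. There is a turn *at step $k$* if $\Delta_k\Delta_{k+1}<0$.

**Definition 2.** $T(p,\kappa)$ is the largest number of turns over all frozen networks, samples and distributions for which $\boldsymbol H$ has $p$ distinct positive eigenvalues and $\lambda_1/\lambda_p\le\kappa$. We also set

$$
\kappa_\beta=1+\sqrt{1-\beta}.
$$

The inequality $\nu_1<2\nu_p$ means $(1-\beta\lambda_p/\lambda_1)^2<1-\beta$. Hence

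$$
\nu_1<2\nu_p\iff\lambda_1/\lambda_p<\kappa_\beta .
\tag{4}
$$

By the mean value theorem, the number of turns is at most the number of sign changes of

$$
\frac12\frac{d}{ds}\|c_0+F\|^2=\langle F,F'\rangle+\langle c_0,F'\rangle .
\tag{5}
$$

This function is a real $N$-sum, so (E1) gives

$$
T(p,\kappa)\le N-1 .
\tag{6}
$$

**Proposition 3.** *Fix $\nu_1>0$, $p\ge 2$ and integers $1\le k_1<\dots<k_{N-1}$. There are rates $\nu_1>\dots>\nu_p>0$, with $\nu_1/\nu_p$ arbitrarily close to 2, and a strictly convex quadratic polynomial $q$ such that $q(\boldsymbol u(k))$ decreases until $k_1$ and turns exactly at $k_1,\dots,k_{N-1}$. The same holds for $p=1$, without the condition on the ratio.*

*Proof.* See Appendix (Section VI). ∎

Propositions 2 and 3, together with (4) and (6), give the exact count.

**Theorem 1** (Above the threshold). *For every $p\ge1$ and $\kappa>\kappa_\beta$,*

$$
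T(p,\kappa)=\frac{p(p+3)}2-1,
$$

*and the largest number of valleys is $\lfloor p(p+3)/4\rfloor$. The steps at which the turns occur can be prescribed arbitrarily.*

*Remark 1.* If $c_1,\dots,c_p$ are pairwise orthogonal, only the rates $\nu_i$ and $2\nu_i$ occur, as in the approximation of [3]. By (E1) there are then at most $2p-1$ turns and $p$ valleys. In our construction, the cosines between $c_1,\dots,c_p$ can be made arbitrarily small. The bound for decoupled modes therefore fails under arbitrarily weak coupling.

*Remark 2.* Early stopping is often compared with ridge regression. Along the ridge path with penalty $r$, the residual has the form $d_0+\sum_i d_i/(\lambda_i+r)$. The derivative of its squared norm is a rational function whose numerator has degree at most $3p-2$. Ridge regression thus has only linearly many turns, for every spectrum.

The next estimate shows that below the threshold positivity does restrict the number of zeros.

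**Proposition 4.** *Let $0<\alpha\le1$, $0\le\omega\le1$ and $0<\gamma\le\min(1,2\alpha-\omega)$. Let $F\not\equiv0$ be as in (2), with rates in $[\alpha,1]$. Let $g$ be a real $p$-sum, possibly zero, with rates in $[0,\omega]$. Then $\langle F,F'\rangle+g$ has at most $Cp/\gamma^9$ distinct real zeros.*

*Proof.* See Appendix (Section VII). ∎

**Theorem 2** (Below the threshold). *If $\lambda_1/\lambda_p<\kappa_\beta$, the number of turns is at most*

$$
Cp\left(\frac{2\nu_p}{\nu_1}-1\right)^{-9}.
$$

*For $1<\kappa<\kappa_\beta$, there is a constant $C_{\beta,\kappa}$ such that $2p-1\le T(p,\kappa)\le C_{\beta,\kappa}\,p$ for all $p$.*

*Proof.* If $F\equiv0$, the loss is constant. Otherwise, rescale $s$ so that the largest rate is 1, and apply Proposition 4 to (5) with $\alpha=\nu_p/\nu_1$, $\omega=1$ and $g=\langle c_0,F'\rangle$.

For the lower bound, take the sample (3) with any admissible spectrum. Some nonzero combination of $1,u_1,\dots,u_p$ vanishes at $s=1,3,\dots,2p-1$. By (E1), it has no other real zero. A nonzero multiple of it is the residual $\tau(\boldsymbol 1-\boldsymbol u(s))^\top\boldsymbol x-y$ at a suitable point $(\boldsymbol x,y)$. If $\mathcal D$ is concentrated at that point, the loss turns at each of the steps $1,\dots,2p-1$. ∎

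*Remark 3.* Suppose that $\langle c_0,c_i\rangle=0$ for all $i\ge1$, for instance because the population loss tends to zero. Proposition 4 with $g=0$ and $\omega=0$ then gives at most $Cp(\nu_1/\nu_p)^9$ turns, on either side of the threshold. With a bounded condition number, quadratic growth therefore requires a limit of training that is suboptimal for the population.

We now bound the depth of the valleys, with no assumption on the spectrum.

**Theorem 3** (Total depth). *Let $k_0<\dots<k_{2J}$ and $\ell_j=L_{\mathcal D}(t_{k_j})$. Suppose that $\ell_j>\max(\ell_{j-1},\ell_{j+1})$ for every odd $j$. Then*

$$
\sum_{j\ \mathrm{odd}}\left(\arccos\sqrt{\frac{\ell_{j-1}}{\ell_j}}+\arccos\sqrt{\frac{\ell_{j+1}}{\ell_j}}\right)\le\pi(p-1).
\tag{7}
$$

*Equality is attained for every choice of eigenvalue ratios.*

*Proof.* Put $E_j=c_0+F(k_j)$ and $D_j=E_j-E_{j-1}\ne0$. Let $\theta_j$ be the angle between $D_j$ and $D_{j+1}$. For a standard Gaussian vector $\xi$ in the span of the $c_i$, the numbers $\langle\xi,D_j\rangle$ and $\langle\xi,D_{j+1}\rangle$ have opposite signs with probability $\theta_j/\pi$. The sequence $(\langle\xi,D_j\rangle)_j$ has at most $p-1$ sign changes, by the mean value theorem and (E1) applied to $\langle\xi,F'\rangle$. Hence $\sum_j\theta_j\le\pi(p-1)$.

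For odd $j$, the angle between $E_j$ and $E_j-E_{j\pm1}$ is at most $\arcsin(\|E_{j\pm1}\|/\|E_j\|)$. The sum of these two angles is at least the angle between $D_j$ and $-D_{j+1}$, which is $\pi-\theta_j$. So the $j$-th term of (7) is at most $\theta_j$.

In the example used for Theorem 2, there are $p-1$ peaks between zeros of the loss. Each contributes $\pi$. ∎

*Remark 4.* By (7), at most $\pi(p-1)/(2\arctan\sqrt\varepsilon)$ peaks are at least $1+\varepsilon$ times as high as both adjacent valleys. For a factor of 2, this is $2(p-1)$ peaks. For large $p$, most of the oscillations in Theorem 1 are necessarily shallow.

### Nonlinear case

The upper bounds above require no relation between $S$ and $\mathcal D$. They therefore also cover a test distribution different from the training distribution, as arises when an imitated controller runs in closed loop. The lower bound persists when $S$ is drawn from $\mathcal D$ and the kernel is not frozen.

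**Theorem 4.** *Fix $m$, $\mu$, $p$, $\kappa>\kappa_\beta$, $\delta\in(0,1)$ and integers $1\le k_1<\dots<k_{N-1}$. For every sufficiently large $n$, there are $r>0$ and a finitely supported $\mathcal D$, with inputs in $\mathbb R^p$, such that the following holds with probability at least $1-\delta$ over $S\sim\mathcal D^n$.*

1. *The NTK matrix of the $\tanh$ network (1) at $\boldsymbol W=0$ has rank $p$, and $\lambda_1/\lambda_p\le\kappa$.*
2. *From every initialization of norm at most $r$, GD on this network has a turn at each of $k_1,\dots,k_{N-1}$. The learning rate is $\beta$ divided by the top eigenvalue of the initial NTK matrix.*

*Proof.* See Appendix (Section VIII). ∎

**Example 1.** Take three eigenvalues in the ratio $15:14:12$, and $\beta=15/16$. Then $\lambda_1/\lambda_3=5/4=\kappa_\beta$. With $z=2^{-k}$, we have $\boldsymbol u(k)=(z^4,z^3,z^2)^\top$. Consider

$$
Q=z^2\prod_{j=1}^6\left(z-\tfrac32\,2^{-j}\right).
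$$

Its sign is $(-1)^k$ for $0\le k\le6$, and it tends to 0. So it turns at least six times, whereas three decoupled modes allow only five.

The powers $z^8,\dots,z^2$ equal $u_1^2,\ u_1u_2,\ u_2^2,\ u_2u_3,\ u_1,\ u_2,\ u_3$. Hence $Q$ is a quadratic polynomial in $\boldsymbol u$. Add to it

$$
K(u_2^2-u_1u_3)+K^3(u_3^2-u_1),
$$

which vanishes along the trajectory. The quadratic part now has diagonal $(1,\,K+O(1),\,K^3)$. Its $(1,3)$ entry is $-K/2$, and its $(1,2)$ and $(2,3)$ entries are bounded. It is positive definite for large $K$, so Proposition 2 yields a population loss with the same turns as $Q$. The perturbation of the eigenvalues in Section VI raises the count to the maximum of eight turns, with four valleys.

## IV. Final Remarks

With a frozen kernel having $p$ distinct positive eigenvalues, the largest number of valleys of the population loss is $\lfloor p(p+3)/4\rfloor$. The order of growth changes from linear to quadratic when the fastest mode becomes twice as fast as the slowest. The same arguments apply to gradient flow, with $\nu_i=\lambda_i$ and threshold 2.

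These are worst-case results. The extremal examples are finely tuned, and the distribution in Theorem 4 relies on rare inputs that the sample usually misses. The upper bounds are proved only for a frozen kernel, and we have not optimized the exponent 9. The growth of the constant near the threshold remains open, as does the typical number of turns under a given random design.

## V. Appendix: Summary of Definitions

| Symbol | Definition | Meaning |
|---|---|---|
| $\nu_i$ | $-\log(1-\beta\lambda_i/\lambda_1)$ | decay rate of mode $i$ |
| $u_i(s)$ | $e^{-\nu_is}$ | fraction of mode $i$ left after $s$ steps |
| $c_0+F(s)$ | $c_0+\sum_ic_iu_i(s)$ | residual in $L^2(\mathcal D)$ |
| $N$ | $p(p+3)/2$ | number of nonconstant terms in the loss |
| $\kappa_\beta$ | $1+\sqrt{1-\beta}$ | value of $\lambda_1/\lambda_p$ at which $\nu_1=2\nu_p$ |

## VI. Appendix: Proof of Proposition 3

**The rates.** Put $\nu_{p+1}=0$ and $u_{p+1}\equiv1$. For small $\boldsymbol\varepsilon=(\varepsilon_2,\dots,\varepsilon_p)$, define $\nu_p,\dots,\nu_2$ successively by

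$$
2\nu_i=\nu_1+\nu_{i+1}+\varepsilon_i .
$$

At $\boldsymbol\varepsilon=0$, this gives $\nu_i=\nu_1(1-2^{i-p-1})$ for $2\le i\le p+1$. In particular, $\nu_p=\nu_1/2$ if $p\ge2$. By uniqueness of binary expansions, the sums $\nu_i+\nu_j$ with $1\le i<j\le p+1$ are then distinct. They lie in $(0,2\nu_1)$.

Consider the following $N-1$ functions:

$$
u_iu_j\quad(1\le i<j\le p+1),\qquad b_i=\frac{u_i^2-u_1u_{i+1}}{\varepsilon_i}\quad(2\le i\le p).
\tag{8}
$$

Since $u_i^2=u_1u_{i+1}e^{-\varepsilon_is}$, the function $b_i$ extends continuously to $\varepsilon_i=0$, where it equals $-s\,u_1u_{i+1}$. Let $V_{\boldsymbol\varepsilon}$ be the span of (8). The space $V_0$ has dimension $N-1$ and is invariant under translation.

**Interpolation.** Write $\Delta Q(s)=Q(s)-Q(s-1)$. We seek $Q\in u_1^2+V_{\boldsymbol\varepsilon}$ such that

$$
\Delta Q(k_j+\tfrac12)=0,\qquad j\in[N-1].
\tag{9}
$$

This square linear system is invertible at $\boldsymbol\varepsilon=0$. Indeed, if $Q\in V_0$ satisfies (9), then $\Delta Q\in V_0$ has $N-1$ zeros and vanishes identically by (E1). So $Q$ is periodic and tends to 0, which forces $Q=0$. The solution of (9) therefore exists for small $\boldsymbol\varepsilon$, with continuous coefficients in the basis (8).

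Let $z_i(\boldsymbol\varepsilon)$ be the coefficient of $b_i$. We claim that $z_i(0)\ne0$. Otherwise, at $\boldsymbol\varepsilon=0$, both $Q$ and $\Delta Q$ lie in the translation-invariant space obtained from $V_0$ by replacing $b_i$ with $u_1^2$. This space also has dimension $N-1$, so the same argument gives $Q=0$. That contradicts the coefficient 1 of $u_1^2$.

**Positivity.** Take $\varepsilon_i=\operatorname{sign}(z_i(0))\,\varepsilon^{3^i}$ and let $\varepsilon\downarrow0$. Then $K_i=z_i(\boldsymbol\varepsilon)/\varepsilon_i$ is positive and of exact order $\varepsilon^{-3^i}$. Expanding (8) gives $Q(s)=q(\boldsymbol u(s))$, where the matrix $\boldsymbol A$ of the quadratic part of $q$ satisfies

$$
\boldsymbol A_{11}=1,\qquad \boldsymbol A_{ii}=K_i\quad(2\le i\le p),\qquad \boldsymbol A_{1,i+1}=-\frac{K_i}2+O(1)\quad(2\le i<p).
$$

All other entries above the diagonal are bounded. The remaining large term, $-K_pu_1u_{p+1}$, is linear in $\boldsymbol u$ and does not enter $\boldsymbol A$.

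Since $K_i\to\infty$ and $K_i^2/K_{i+1}\to0$, the matrix with entries $\boldsymbol A_{ij}/\sqrt{\boldsymbol A_{ii}\boldsymbol A_{jj}}$ tends to the identity. Hence $\boldsymbol A$ is positive definite for small $\varepsilon$. This also proves the assertion about cosines in Remark 1, because in Proposition 2 the Gram matrix of $c_1,\dots,c_p$ is proportional to $\boldsymbol A$.

**The turns.** The function $\Delta Q$ is a real $N$-sum. Its term of largest rate is $(1-e^{2\nu_1})u_1^2$, so it is negative near $-\infty$. By (E1), the $N-1$ zeros in (9) are simple and there are no others. Thus $\Delta Q(k)<0$ for $k\le k_1$, and the sign changes exactly between $k_j$ and $k_j+1$. ∎

## VII. Appendix: Proof of Proposition 4

We first show that a polynomial varies slowly around most real points. We then deduce that a real $p$-sum decays at an admissible rate at most real points.

**Lemma 1.** *Let $P\ne0$ be a real polynomial of degree $M$, and let $\theta>0$. Outside a set of real $s$ of measure at most $CM/\theta$,*

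$$
|P(s+z)|\le e^{2\theta|z|}\,|P(s)|\qquad\text{for all }z\in\mathbb C .
\tag{10}
$$

*Proof.* Assume $M\ge1$. Obtain $\widetilde P$ from $P$ by replacing each zero in the upper half-plane with its conjugate. In the closed upper half-plane we have $|P|\le|\widetilde P|$, with equality on $\mathbb R$. Moreover, $\chi=\widetilde P'/\widetilde P$ has $\operatorname{Im}\chi\le0$ there. The rational function $B=\chi/(\chi-i\theta)$ therefore satisfies, in that half-plane,

$$
|B|\le1,\qquad \operatorname{Re}B=\frac{|\chi|^2-\theta\operatorname{Im}\chi}{|\chi-i\theta|^2}\ge|B|^2 .
$$

At infinity, $B(z)=iM/(\theta z)+O(z^{-2})$. So $B\in H^2$, and integration around a large half-disc gives

$$
\int_{\mathbb R}|B|^2\le\int_{\mathbb R}\operatorname{Re}B=\frac{\pi M}\theta .
$$

By (E4), we have $B^*(s)<1/2$ and $P(s)\ne0$ outside a set of measure $CM/\theta$. Fix such an $s$. Since $|\chi|\ge\theta$ implies $|B|\ge1/2$, we get $|\chi(s+z)|<\theta$ in the cone $\pi/3\le\arg z\le2\pi/3$. Integration along rays gives $|P(s+z)|\le e^{\theta|z|}|P(s)|$ in this cone. The same holds in the conjugate cone, because $P$ is real.

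There remain the two sectors $|\arg(\pm z)|\le\pi/3$. In each, $P(s+z)e^{\mp2\theta z}$ tends to 0 at infinity and is bounded by $|P(s)|$ on the boundary. The maximum principle gives (10). ∎

**Lemma 2.** *Let $\varphi\not\equiv0$ be a real $p$-sum with rates in $[\sigma^-,\sigma^+]\subset[0,1]$, and let $0<\varepsilon\le1$. Outside a set of real $s$ of measure at most $Cp/\varepsilon^3$, we have $\varphi(s)\ne0$ and*

$$
-\sigma^+-\varepsilon\le\frac{\varphi'(s)}{\varphi(s)}\le-\sigma^-+\varepsilon,
\tag{11}
$$

$$
|\varphi(s+z)|\le e^{C|z|}\,|\varphi(s)|\qquad\text{for all }z\in\mathbb C .
\tag{12}
$$

*Proof.* Let $\theta\in(0,1]$, to be chosen at the end, and put $R=p/\theta^2\ge p$.

For real $s$ and $|z|\ge R$, apply (E3) to $r\mapsto e^r\varphi(s+z-rz/|z|)$ on the interval $[\,|z|-R,\,|z|\,]$. Its exponents have nonnegative real parts. We obtain

$$
|\varphi(s+z)|\le e^{|z|}\left(\frac{C|z|}R\right)^p\max_{|z'|\le R}|\varphi(s+z')|\le e^{C|z|}\max_{|z'|\le R}|\varphi(s+z')| .
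\tag{13}
$$

*Step 1: factorization.* Let $P$ be the monic polynomial whose zeros $z_1,\dots,z_M$ are those of $\varphi$ in the strip $|\operatorname{Im}z|\le8R$, with multiplicity. It is real, and $M\le4R$ by (E2). After changing the sign of $\varphi$ if necessary, we can write $\varphi=Pe^\psi$, with $\psi$ holomorphic in the open strip and real on $\mathbb R$. We claim that

$$
|\psi'|\le C\quad\text{and}\quad|\psi''|\le C/R\qquad\text{on }|\operatorname{Im}z|\le R .
\tag{14}
$$

Fix $s\in\mathbb R$. Put $d_j=|z_j-s|$ and $\Pi=\prod_j\max(R,d_j)$. On the disc $|z-s|\le R$, we have $|P|\le2^M\Pi$.

For each $j$, the average over $\rho\in[6R,7R]$ of $\log\big(|\rho-d_j|/\max(R,d_j)\big)$ is at least $-C$. Indeed, the ratio is at least $1/2$ if $d_j\ge14R$, and otherwise the bound follows from the local integrability of the logarithm. Hence, for some $\rho\in[6R,7R]$, we have $|P|\ge e^{-CM}\Pi$ on the circle $|z-s|=\rho$.

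Let $U(r)=\max_{|z-s|=r}\operatorname{Re}(\psi(z)-\psi(s))$. The two bounds on $P$, together with (13), give

$$
U(\rho)\le U(R)+CR .
$$

The Borel–Carathéodory inequality gives, for $r<\rho$,

$$
\max_{|z-s|\le r}|\psi(z)-\psi(s)|\le\frac{2r}{\rho-r}\,U(\rho).
$$

With $r=R$, this yields $U(R)\le\frac25U(\rho)$, so $U(\rho)\le CR$. With $r=2R$, it then yields $|\psi(z)-\psi(s)|\le CR$ for $|z-s|\le2R$. Cauchy's estimates give (14).

*Step 2: growth.* Fix $s$ satisfying (10). By Lemma 1, this excludes a set of measure at most $Cp/\theta^3$. Then $\varphi(s)\ne0$. Inequality (12) follows from (10) and (14) for $|z|\le R$, and then from (13) for $|z|\ge R$.

*Step 3: decay rate.* For real $r$ with $|r|\le2p/\theta$, we have $r^2/R\le2\theta|r|$. So (10) and (14) give

$$
|\varphi(s+r)|\le|\varphi(s)|\exp\big(r\psi'(s)+C\theta|r|\big).
$$

Apply (E3) on $[p/\theta,2p/\theta]$ to $r\mapsto e^{-\sigma^-r}\varphi(s-r)$, whose exponents are nonnegative. For some $r$ in that interval,

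$$
1\le C^p\exp\big(r(-\sigma^--\psi'(s)+C\theta)\big).
$$

Hence $\psi'(s)\le-\sigma^-+C\theta$. The same argument for $r\mapsto e^{\sigma^+r}\varphi(s+r)$ gives $\psi'(s)\ge-\sigma^+-C\theta$. Finally, (10) implies $|P'(s)/P(s)|\le2\theta$. Since $\varphi'/\varphi=P'/P+\psi'$, the choice $\theta=c\varepsilon$ proves (11). ∎

**Proof of Proposition 4.** We may assume that the coefficients $c_i$ lie in $\mathbb R^p$. Put $h=\langle F,F'\rangle$, extended to $\mathbb C$ as an entire function. Let $g_0=g$ if $g\not\equiv0$, and $g_0\equiv1$ otherwise. Define the Wronskian

$$
Z=h'g_0-hg_0' .
$$

In both cases $\big((h+g)/g_0\big)'=Z/g_0^2$. Between two zeros of $h+g$, either $g_0$ vanishes on the closed interval or, by Rolle's theorem, $Z$ vanishes in its interior. As $g_0$ has at most $p-1$ real zeros, $h+g$ has at most $2p-1$ more distinct real zeros than $Z$. It suffices to count those of $Z$.

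*Step 1: good points.* Call $s$ *regular* for a sum if the conclusions of Lemma 2 hold at $s$ with $\varepsilon=\gamma/4$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^p$, and put $\varphi=\langle\xi,F\rangle$. Almost surely, $\varphi$ and $\varphi'$ are nonzero real $p$-sums with rates in $[\alpha,1]$.

Let $\epsilon(s)$ be the probability that $s$ fails to be regular for $\varphi$ or for $\varphi'$. By Lemma 2 and Fubini's theorem, $\int_{\mathbb R}\epsilon(s)\,ds\le Cp/\gamma^3$. For a small absolute constant $c_*\le1/4$, define

$$
G=\{s\in\mathbb R:\ \epsilon(s)\le c_*\gamma^4\ \text{ and $s$ is regular for }g_0\}.
$$

Markov's inequality and Lemma 2 give

$$
|\mathbb R\setminus G|\le Cp/\gamma^7 .
\tag{15}
$$

*Step 2: upper bound on $Z$ around a good point.* Fix $s\in G$, so that $F(s)\ne0$, and fix $z\in\mathbb C$. By (12) and Chebyshev's inequality, with probability at least $1/2$,

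$$
|\varphi(s+z)|\le2e^{C|z|}\|F(s)\| .
$$

The real and imaginary parts of $\varphi(s+z)$ are centered Gaussian variables. Their standard deviations therefore obey the same bound up to a constant factor, which means

$$
\|F(s+z)\|\le Ce^{C|z|}\|F(s)\| .
\tag{16}
$$

By Cauchy's estimates, $F'(s+z)$ and $F''(s+z)$ also satisfy this bound. Likewise, $|g_0(s+z)|$ and $|g_0'(s+z)|$ are at most $Ce^{C|z|}|g_0(s)|$. Hence

$$
|Z(s+z)|\le Ce^{C|z|}\,\|F(s)\|^2\,|g_0(s)| .
\tag{17}
$$

*Step 3: lower bound on $Z$ at a good point.* This step uses the gap between the rates. Put $r=g_0'(s)/g_0(s)$. By (11), $r\ge-\omega-\gamma/4$ and $|r|\le2$. Since $h=\mathbb E[\varphi\varphi']$, we have

$$
\frac{Z(s)}{g_0(s)}=\mathbb E X,\qquad X=\big(\varphi'^2+\varphi\varphi''-r\varphi\varphi'\big)(s).
$$

When $s$ is regular for both $\varphi$ and $\varphi'$, we can write, at the point $s$,

$$
X=\varphi^2\cdot\frac{\varphi'}{\varphi}\cdot\left(\frac{\varphi'}{\varphi}+\frac{\varphi''}{\varphi'}-r\right).
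$$

Since $\alpha\ge\gamma/2$, the second factor is at most $-\alpha+\gamma/4\le-\gamma/4$. The third is at most $-2\alpha+\omega+3\gamma/4\le-\gamma/4$. Thus $Y=X-\gamma^2\varphi(s)^2/16$ is nonnegative outside an event of probability $\epsilon(s)$.

The bounds of Step 2 on $F'(s)$ and $F''(s)$, with Gaussian moment bounds, give $\mathbb EY^2\le C\|F(s)\|^4$. By the Cauchy–Schwarz inequality, $\mathbb EY\ge-C\sqrt{c_*}\,\gamma^2\|F(s)\|^2$. The constant $C$ here does not depend on $c_*$. For $c_*$ small enough, we conclude that

$$
|Z(s)|\ge\frac{\gamma^2}{32}\,\|F(s)\|^2\,|g_0(s)|>0 .
\tag{18}
$$

*Step 4: counting.* Let $s\in G$. By (17), (18) and Cauchy's estimates, $|Z'(s+z)|\le C\gamma^{-2}e^{C|z|}|Z(s)|$. Integrating from $s$,

$$
|Z(s+z)|\le\big(1+C\gamma^{-2}|z|e^{C|z|}\big)|Z(s)|\le e^{C|z|/\gamma^2}|Z(s)| .
$$

Jensen's formula on the disc of radius $2\rho$ now shows that, for every $\rho>0$, the interval $(s-\rho,s+\rho)$ contains at most $\Lambda\rho$ zeros of $Z$, where $\Lambda=C/\gamma^2$.

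Let $\Omega$ be the set of real $s$ for which this last property fails. It is open, contains every real zero of $Z$, and is disjoint from $G$. By (15), its components are bounded intervals. The left endpoint of a component is not in $\Omega$, so a component of length $\ell$ contains at most $\Lambda\ell$ zeros. Summing over the components, $Z$ has at most

$$
\Lambda|\Omega|\le Cp/\gamma^9
$$

real zeros. ∎

## VIII. Appendix: Proof of Theorem 4

Take the rates and the polynomial $q$ of Proposition 3, with $\nu_1=-\log(1-\beta)$ and $\lambda_1/\lambda_p<\kappa$. Let $\mathcal D_1$ be the distribution of Proposition 2. Put $\varepsilon=\delta/(2n)$, and let $\mathcal D_0$ be uniform on the $p$ points $(\varepsilon\boldsymbol x_i,\varepsilon y_i)$, with $(\boldsymbol x_i,y_i)$ given by (3). Set

$$
\mathcal D=(1-\varepsilon)\,\mathcal D_0+\varepsilon\,\mathcal D_1 .
$$

All labels are proportional to $\tau$, which is chosen last.

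**Frozen kernel.** With probability at least $1-\delta/2$, every sample point comes from $\mathcal D_0$. Let $n_i$ be the number of copies of the $i$-th point. At $\boldsymbol W=0$, the positive eigenvalues of the NTK matrix are proportional to $n_i\lambda_i$. Write $\widehat{\boldsymbol u}$ for the corresponding modes. The loss on $\mathcal D_0$ is at most $\varepsilon^2\tau^2$, so

$$
\frac{L_{\mathcal D}(t_k)}{\varepsilon\tau^2}=\frac{q(\widehat{\boldsymbol u}(k))+\boldsymbol b^\top\boldsymbol A^{-1}\boldsymbol b}{\operatorname{tr}\boldsymbol A}+O(\varepsilon).
$$

As $n\to\infty$, we have $n_i/n\to1/p$ in probability, and hence $\widehat{\boldsymbol u}(k)\to\boldsymbol u(k)$ for each $k$. The prescribed turns amount to finitely many strict inequalities. For large $n$, they hold together with assertion 1 with probability at least $1-\delta$. Call such samples *good*. This property does not depend on $\tau$.

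**Nonlinear network.** Fix $n$ and a good sample, and start at $\boldsymbol W=0$. The GD update of the $\tanh$ network is smooth in $(\boldsymbol W,\tau)$. All residuals vanish at $(0,0)$, so the linearization of the update there is the frozen update. For each fixed $k$, the nonlinear and frozen iterates therefore differ by $O(\tau^2)$, and their population losses differ by $O(\tau^3)$.

The relevant increments of the frozen loss are nonzero multiples of $\tau^2$. Their signs are thus preserved for small $\tau$. There are finitely many good samples, so one value of $\tau$ serves for all of them.

Finally, the learning rate and the first $k_{N-1}+1$ iterates depend continuously on the initialization. The same strict inequalities therefore hold on a ball of some radius $r>0$ around 0. ∎
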